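# Noisy subspace clustering is hard, even for Gaussian data on linear subspaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subspace clustering; Centered Gaussian mixtures; Statistical queries; Learning with errors

## Abstract

We study the cost of recovering a union of linear subspaces when the points on each subspace are Gaussian and are observed with small isotropic Gaussian noise. Such data follow a mixture of centered Gaussians, a class to which the known lower bounds for Gaussian mixtures do not apply. We show that the problem is nevertheless intractable. First, we construct models with polynomially many subspaces of dimension $d$ in which $O(d)$ samples determine almost all labels, while every statistical query algorithm of complexity $2^{o(d)}$ misclassifies almost all points. Second, assuming that learning with errors is hard, no polynomial-time algorithm can fit such models even to a small constant error in total variation. Both results rest on a new identity for centered Gaussians. It allows a nearly degenerate component to be concealed in a fixed background without a detectable change in the distribution.

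## 1. Introduction

Trajectories of moving objects, images of faces and many other kinds of data are well described by a union of subspaces. Given noisy points from such a union, the *subspace clustering* problem asks for the subspaces and for the assignment of points to them.

Vidal and Favaro (2014) write the data matrix as $D=A+G$, where the columns of $A$ lie on the subspaces and $G$ is noise. They obtain a clean dictionary and an affinity matrix in closed form from the SVD of $D$, and leave open when this affinity is correct for noisy data. Behind their question lies a more basic one. If the noise is so small that the data determine the segmentation, can *any* efficient method be relied on to find it? This paper gives a negative answer in the standard Gaussian model, without outliers or gross errors.

### 1.1. Prior work on subspace clustering

Low-rank methods (Costeira and Kanade, 1998; Vidal and Favaro, 2014) are exact for independent subspaces. Sparse methods tolerate noise and dependence under conditions on the angles and on the distribution of the points (Soltanolkotabi et al., 2014). Algebraic methods (Vidal et al., 2005) handle general arrangements, at a cost exponential in the number $n$ of subspaces.

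For Gaussian data, subspace clustering amounts to clustering a mixture of centered Gaussians, and algorithms have improved steadily. Mixtures of linear regressions, a special family of hyperplane arrangements, can be learned in subexponential (Chen et al., 2020), quasi-polynomial (Diakonikolas and Kane, 2020) and now polynomial time (arXiv:2612.50967). Anderson et al. (2024) cluster any centered mixture in $\mathbb R^M$ with pairwise well-separated components in time $M^{O(1)}f(1/w_{\min})$, where $w_{\min}$ is the smallest weight and $f$ is triply exponential.

The known lower bounds concern other models. Hardt and Moitra (2013) treat adversarial point sets. For Gaussian mixtures, both the statistical query bound of Diakonikolas et al. (2017) and the lattice-based bounds of Bruna et al. (2021) and Gupte et al. (2022) use "parallel pancakes". These are *affine* hyperplanes, whose offsets are chosen so that the mixture imitates a single Gaussian.

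Anderson et al. (2024) observe that centered components cannot do this. A centered mixture on the line with the second and fourth moments of a Gaussian is that Gaussian. They note that existing hardness results therefore give no barrier for centered mixtures. To our knowledge, none has been found since.

### 1.2. Paper contributions

We prove such barriers for polynomially many subspaces of dimension $d$, at any sufficiently small inverse-polynomial noise level (see Table 1). The clean data matrix has rank $d+1$, so the examples are low-rank once they are placed in a larger ambient space.

**Table 1.** Lower bounds proved in this paper.

| Task | Algorithms covered | Conclusion |
|---|---|---|
| Clustering (Theorem 3) | Statistical query algorithms of complexity $2^{cd}$ | Error $1-O(d^{-1/2})$, although $O(1/d)$ is attainable from $O(d)$ samples |
| Fitting (Theorem 4) | All polynomial-time algorithms, if learning with errors is hard | Constant error in total variation |

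The obstruction of Anderson et al. comes from positivity: the deviations of centered components from a single Gaussian add up. We compare instead with a background that contains Gaussians of many scales. Flattened and sheared Gaussians then cancel each other to all orders, although all their weights are positive (Theorems 1 and 2). A cancellation at order four appears in Bafna et al. (2022).

We then replace parallel pancakes by a pencil of hyperplanes through the origin. A pencil reveals its hidden direction only at its center, and the cancellation removes exactly that trace. The last steps adapt known techniques, namely the correlation argument of Feldman et al. (2017) and Diakonikolas et al. (2017), and the lifting and rejection sampling of Bruna et al. (2021) and Gupte et al. (2022).

### 1.3. Paper outline

Section 2 defines the data model and the two notions of hardness. Section 3 derives the cancellation. Sections 4 and 5 prove the lower bounds for clustering and for fitting. Section 6 discusses their scope. The appendices contain the technical proofs.

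## 2. Background

### 2.1. Noisy unions of subspaces

Let $\mathcal N(\Sigma)$ be the Gaussian with mean zero and covariance $\Sigma$. Fix an integer $p\ge6$ and let $\sigma=d^{-p}$. Throughout, $d$ is large, "polynomial" means $d^{O(1)}$, and constants may depend on $p$. A *subspace model* is a distribution

$$P=\sum_{k=1}^n w_k\,\mathcal N(\Sigma_k+\sigma^2I)\quad\text{on }\mathbb R^M, \tag{1}$$

where $n$ is polynomial, the $\Sigma_k$ have rank $d$ and distinct ranges, and their nonzero eigenvalues lie between $2^{-d^{O(1)}}$ and $2^{d^{O(1)}}$. We take $M=d+1$, since further coordinates of pure noise change nothing.

A *segmentation* is a map $\mathbb R^M\to\{1,\dots,n\}$. Its *error* is the probability of mislabeling a fresh point, minimized over permutations of the labels.

### 2.2. Statistical queries and learning with errors

A *statistical query* (SQ) algorithm with tolerance $\varepsilon$ (Kearns, 1998) adaptively chooses functions $F:\mathbb R^M\to[-1,1]$ and receives $\int F\,dP$ up to an error $\varepsilon$. Its computation is otherwise unrestricted.

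In *learning with errors* (LWE), one must distinguish uniform pairs $(a,\beta)\in\mathbb Z_q^d\times\mathbb Z_q$ from pairs with $\beta=a^\top s+e \bmod q$, given polynomially many of them. We take a uniform secret $s\in\{\pm1\}^d$, a polynomial modulus $q\ge10d$, and independent symmetric errors with $\mathbb E\cos(2\pi e/q)\ge1/2$. For suitable such parameters, this problem is as hard as standard LWE (Micciancio, 2018), and hence as hard as worst-case lattice problems under quantum reductions (Regev, 2009). Real arithmetic is carried out to polynomially many bits.

### 2.3. Notation

The total variation norm of a signed measure is $\|\mu\|$, and $\delta_z$ is a point mass. A quantity is *negligible* if it is at most $d^{O(1)}2^{-d}$. We write $\mu\approx\mu'$ if $\|\mu-\mu'\|$ is negligible. A *small mixture* is a nonnegative combination of polynomially many centered Gaussians with polynomial total weight. The standard normal density is $\varphi$.

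The hidden direction is a vector $u\in\mathcal U=\{\pm d^{-1/2}\}^d$. All bounds are uniform in $u$.

## 3. Hiding a direction with centered Gaussians

In this section we show that a fixed mixture can be rewritten so as to contain the flattened Gaussians

$$S_\alpha=\mathcal N(I-\alpha uu^\top)$$

for any $u\in\mathcal U$. Section 3.1 gives an exact identity with a continuum of components. Section 3.2 reduces their number to a polynomial.

### 3.1. Infinitely many components and exact cancellation

We identify a signed measure on $\mathbb R^d$ with its Fourier transform, a function of $v$. Let $\mathcal F=\{e_i\pm e_j:i<j\}$ and put

$$\rho=\|v\|^2,\qquad X=\tfrac12(u^\top v)^2,\qquad \xi_f=f^\top v\quad(f\in\mathcal F).$$

Thus $S_\alpha=e^{\alpha X-\rho/2}$. Exactly one of $e_i\pm e_j$ is orthogonal to $u$. Direct expansion and Lagrange's identity give

$$\sum_{f\in\mathcal F}\xi_f^2=2(d-1)\rho,\qquad \sum_{f\in\mathcal F,\ f\perp u}\xi_f^2=d(\rho-2X). \tag{2}$$

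Fix $0<\tau\le1/4$ and let $b=1-\tau$. For $f\perp u$, define the sheared Gaussians

$$Z_{f,s}=\mathcal N\big(I-buu^\top+(\sqrt b\,u+sf)(\sqrt b\,u+sf)^\top\big).$$

We subtract from both families their terms of lowest order in $X$:

$$\begin{aligned}
\Gamma_2(\alpha)&=S_\alpha-(1+\alpha X)e^{-\rho/2},\\
\Gamma_3(\alpha)&=S_\alpha-(1+\alpha X+\tfrac12\alpha^2X^2)e^{-\rho/2},\\
\Gamma_f(s)&=\tfrac12(Z_{f,s}+Z_{f,-s})-(1+bs^2X\xi_f^2)\,e^{-(\rho+s^2\xi_f^2)/2}.
\end{aligned}$$

These are smooth curves in $L^1(\mathbb R^d)$ that vanish at zero to orders 2, 3 and 4. Moreover $\|\Gamma_f(s)\|=O(1)$, because $Xe^{-\rho/2}$ and $s^2\xi_f^2e^{-s^2\xi_f^2/2}$ are transforms of measures of bounded norm.

On $(0,b)$ define the positive weights

$$g(\alpha)=\alpha^{-2}\sqrt{b-\alpha},\qquad g_1(\alpha)=-(1-\alpha)g'(\alpha).$$

Finally, let $(\mathcal K\mu)(v)=\int_0^1\mu(\sqrt\theta\,v)\,d\theta$. This operator multiplies a sample by the square root of an independent uniform variable, so it does not increase $\|\cdot\|$.

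**Theorem 1.** *For every $u\in\mathcal U$,*

$$\int_0^b\Gamma_2\,g\,d\alpha+\mathcal K\Big[\int_0^b\Gamma_3\,g_1\,d\alpha+\frac1{d\sqrt b}\sum_{f\perp u}\int_0^\infty\Gamma_f\,\frac{ds}{s^3}\Big]=b^{3/2}\,\mathcal K\big[X^2e^{-\rho/2}\big]. \tag{3}$$

**Proof.** The integrals converge in $L^1$, so it suffices to compare Fourier transforms. For $m\ge2$, the beta integral gives

$$\mu_m=\int_0^b\alpha^mg\,d\alpha=b^{m-1/2}\,2^{2m-1}\,\frac{m!\,(m-2)!}{(2m)!}.$$

The first term of (3) is $\Phi(X)e^{-\rho/2}$, where $\Phi(X)=\sum_{m\ge2}\mu_mX^m/m!$.

For $m\ge3$, integration by parts gives $\int\alpha^mg_1\,d\alpha=m\mu_{m-1}-(m+1)\mu_m$. Since $\mu_2=\frac23b^{3/2}$,

$$\int_0^b\Gamma_3\,g_1\,d\alpha=\big(X\Phi-X\Phi'-\Phi+b^{3/2}X^2\big)e^{-\rho/2}.$$

Next, the average of $Z_{f,\pm s}$ is $\cosh(s\xi_f\sqrt{2bX})\,e^{-(\rho+s^2\xi_f^2)/2}$. We expand the hyperbolic cosine and use $\int_0^\infty s^{2m-3}\xi^{2m}e^{-s^2\xi^2/2}ds=2^{m-2}(m-2)!\,\xi^2$. This yields

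$$\int_0^\infty\Gamma_f\,\frac{ds}{s^3}=\xi_f^2\,e^{-\rho/2}\sum_{m\ge2}\frac{(2bX)^m}{(2m)!}\,2^{m-2}(m-2)!=\frac{\sqrt b}2\,\xi_f^2\,\Phi\, e^{-\rho/2}.$$

By (2), the bracket on the left of (3) therefore equals

$$b^{3/2}X^2e^{-\rho/2}-\big(\Phi+X\Phi'-\tfrac\rho2\Phi\big)e^{-\rho/2}.$$

The subtracted term, evaluated at $\sqrt\theta\,v$, is the derivative of $\theta\,\Phi(\theta X)e^{-\theta\rho/2}$ with respect to $\theta$. Hence $\mathcal K$ maps it to $\Phi e^{-\rho/2}$, which cancels the first term of (3). ∎

Notice that every $S_\alpha$ and $Z_{f,s}$ enters (3) with a positive weight. All the other terms have degree at most four in $u$, so they can be expressed in a dictionary of polynomial size that does not depend on $u$.

### 3.2. Polynomially many components and negligible error

**Theorem 2.** *Suppose that $1/\tau$ is polynomial. There is a small mixture $B$ on $\mathbb R^d$, computable in polynomial time, with the following property. For every $u\in\mathcal U$ and every probability measure $\nu$ on $[0,1-2\tau]$, there is a small mixture $Q$ such that*

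$$\int S_\alpha\,\nu(d\alpha)+Q\approx B. \tag{4}$$

*All covariances in $B$ and $Q$ have eigenvalues between $2^{-O(d)}$ and $2^{O(d)}$.*

**Proof.** See Appendix B. ∎

Notice that (4) holds in total variation. No test, efficient or not, can infer $u$ from polynomially many samples of its left side.

## 4. Subspace clustering with statistical queries

### 4.1. A pencil of hyperplanes

Write points of $\mathbb R^{d+1}$ as $(x,z)$ and put $y=u^\top x$. A bar over a measure denotes convolution with the noise $\mathcal N(\sigma^2I)$. Let $T\ge d^2$ be a polynomially bounded integer and let $R=e^{T-2d}$.

For real $t$, let $H_t$ be the centered Gaussian in which $x-yu$ is standard on $u^\perp$ and, independently,

$$(y,z)=\gamma\,(\tanh t,\ R\operatorname{sech}t),\qquad\gamma\sim\mathcal N(1).$$

It has rank $d$ and lies on the hyperplane $Ry=z\sinh t$. Its $x$-marginal is $S_{\alpha_t}$, where $\alpha_t=\operatorname{sech}^2t$.

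For $1\le|t|\le T-2d$, both $|\tanh t|$ and $R\operatorname{sech}t$ are at least $1/2$. A ratio of independent standard Gaussians is Cauchy. Therefore, for these $t$ and for $0<\varepsilon<1$,

$$\bar H_t\Big\{\Big|\frac{Ry}{z\sinh t}-1\Big|>\varepsilon\Big\}=O(\sigma/\varepsilon). \tag{5}$$

Under $H_t$, the variable $r=z/R$ has density $e^{-r^2/2}\varphi(r\sinh t)\cosh t$, and $y=r\sinh t$. Put $\pi(dr)=e^{-r^2/2}|r|^{-1}dr$. For a function $m$ with $\int|m(\sinh t)|\,dt<\infty$, a change of variables gives

$$\int m(\sinh t)\,H_t\,dt=\int\big[m(y/r)\,S_0\big]\otimes\delta_{Rr}\ \pi(dr), \tag{6}$$

where $m(y/r)S_0$ has density $m(y/r)$ with respect to $S_0=\mathcal N(I)$. Likewise, for a progression $\mathbb T=t_0+h\mathbb Z$,

$$h\sum_{t\in\mathbb T}H_t=\int W_r^{\mathbb T}\otimes\delta_{Rr}\ \pi(dr). \tag{7}$$

Here $W_r^{\mathbb T}$ is the product of the standard Gaussian on $u^\perp$ and the measure $h\sum_{t\in\mathbb T}|r|\cosh t\,\varphi(r\sinh t)\,\delta_{r\sinh t}$ in $y$.

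Thus each slice of the pencil is a stack of pancakes. The next lemma says that a query cannot tell a slice from $S_0$.

**Lemma 1.** *There are constants $c,C>0$ such that, for $h\le1$, $r\ne0$, $|F|\le1$ and $u$ uniform in $\mathcal U$,*

$$\mathbb E_u\Big|\int F\,d(\bar W_r^{\mathbb T}-\bar S_0)\Big|\le Ce^{r^2/4}\big(e^{-3/h}+e^{-cd}/\sigma\big).$$

**Proof.** See Appendix B. ∎

### 4.2. The lower bound

**Theorem 3.** *There are a constant $c>0$ and subspace models $\{P_u\}_{u\in\mathcal U}$ with the following properties.*

*(a) From $O(d)$ samples of an unknown $P_u$, exhaustive search finds, with probability $1-2^{-d}$, a segmentation with error $O(1/d)$.*

*(b) For every randomized SQ algorithm that makes at most $2^{cd}$ queries of tolerance $2^{-cd}$, there are a $u$ and valid answers for which its segmentation has expected error $1-O(d^{-1/2})$.*

**Proof.** Let $h=1/d$, $\mathbb T=h(\mathbb Z+\frac12)$ and $\tau=1/(10d^2)$. Sums over $t$ are restricted to $\mathbb T$, where $\alpha_t\le1-2\tau$. Theorem 2 gives $B$ and $Q$ with

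$$h\sum_{|t|\le d}S_{\alpha_t}+2dQ\approx2dB.$$

Set $T=d^2(1+\lceil\|B\|\rceil)$, and let $P_u$ be the normalization of

$$\tilde P_u=h\sum_{|t|\le T}\bar H_t+2d\,\overline{Q\otimes\delta_0}.$$

The first term has mass $2T$, and the second carries a fraction $O(1/d)$ of the total. The total mass is independent of $u$, up to a negligible amount. Rotating each component of $Q\otimes\delta_0$ by a sufficiently small angle makes all subspaces distinct and changes $P_u$ negligibly. Hence $P_u$ is a subspace model.

*Proof of (a).* For $u'\in\mathcal U$, consider the event that $\operatorname{arsinh}(R\,u'^\top x/z)$ is within $h/10$ of $\mathbb T$. If $u'=\pm u$, then by (5) this event has probability $1-O(1/d)$. In that case the nearest element of $\mathbb T$ defines a segmentation with error $O(1/d)$.

If $u'\ne\pm u$, then under $\bar H_t$ and given $(y,z)$, the variable $u'^\top x$ is Gaussian with variance at least $1/d$. With probability $1-o(1)$, both $|z|/R$ and $|u'^\top x|$ are at most $d^{1/4}$. In this range, the intervals $(z/R)\sinh([t'-h/2,t'+h/2])$, $t'\in\mathbb T$, have length $O(d^{-3/4})$, and the event occupies at most a quarter of each. The conditional density has total variation $O(\sqrt d)$ as a function. So the event has probability at most $1/4+o(1)$.

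Hoeffding's inequality and a union bound over $\mathcal U$ now identify $\pm u$ from $O(d)$ samples.

*The answers can be made independent of $u$.* We have $S_{\alpha_t}\approx S_0$ for $|t|>d$. Also, $\|\bar H_t-\overline{S_{\alpha_t}\otimes\delta_0}\|\le R\operatorname{sech}(t)/\sigma$, and these bounds have a negligible sum over $|t|>T$. By (7),

$$\tilde P_u\approx\overline{\big(2dB+(2T-2d)S_0\big)\otimes\delta_0}+\int\overline{W_r^{\mathbb T}\otimes(\delta_{Rr}-\delta_0)}\ \pi(dr). \tag{8}$$

The integral converges absolutely, because $\|\bar\delta_{Rr}-\bar\delta_0\|\le\min(2,R|r|/\sigma)$.

Replace $W_r^{\mathbb T}$ by $S_0$ in (8) and normalize. This defines a signed measure $P_*$ that does not depend on $u$. The integral $\int e^{r^2/4}\min(2,R|r|/\sigma)\,\pi(dr)$ is polynomial. Therefore Lemma 1 gives, for some $c>0$ and every query $F$,

$$\mathbb E_u\Big|\int F\,d(P_u-P_*)\Big|\le2^{-3cd}.$$

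Answer every query with $\int F\,dP_*$. By Markov's inequality, all the answers are valid for all but a fraction $2^{-cd}$ of the $u$. The resulting segmentation is independent of $u$.

*A fixed segmentation fails.* Split $\mathbb T$ into $K=\lceil\sqrt d\rceil$ progressions $\mathbb T_j$ of step $Kh$. Under $h\sum_{|t|\le T}H_t$, the clean points with $|r|<e^{-T}$ have mass $O(1)$, and we discard them. Let

$$V_1=\int_{|r|\ge e^{-T}}S_0\otimes\delta_{Rr}\,\pi(dr),$$

which has mass $2T+O(1)$.

Consider a cell $\Omega$ of the segmentation. Apply (7) and Lemma 1 to $\mathbb T_j$. The remaining points that have a label in $\mathbb T_j$ and are observed in $\Omega$ have mass at most

$$\bar V_1(\Omega)/K+\varepsilon_{\Omega,j}(u),\qquad\text{where }\varepsilon_{\Omega,j}\ge0\text{ and }\mathbb E_u\,\varepsilon_{\Omega,j}\le d^{O(1)}e^{-\sqrt d}.$$

Each cell is matched with one label, and hence with at most one $j$. Summing over the polynomially many cells bounds the expected fraction of correctly labeled points by $1/K+O(1/d)$. Averaging over $u$ proves (b). ∎

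Notice that, by (5), nearly all of the data belong to equally weighted clusters that are easy to separate once $u$ is known. The difficulty is computational.

## 5. Subspace fitting in polynomial time

We now drop the restriction to statistical queries. A *fitting algorithm with error $\varepsilon$* receives samples of any subspace model $P$. With probability $2/3$, it returns a probability density $\hat P$ that can be evaluated in polynomial time and satisfies $\|\hat P-P\|\le\varepsilon$. The output need not have the form (1). Polynomial time means polynomial in $d$, $n$ and the logarithmic range of the eigenvalues.

The link to LWE is the following sampler.

**Lemma 2.** *Let $\omega\ge d^2$ be polynomially bounded, and choose a sign. There is a polynomial-time procedure that turns LWE samples with secret $s=\sqrt d\,u$ into a point with law $\approx(1\pm c_1\cos\omega y)S_0$. Here $c_1\in[0.4,1]$ does not depend on $\omega$ or $u$. The same procedure turns uniform samples into a point with law $\approx S_0$.*

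**Proof.** See Appendix B. ∎

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that a polynomial-time fitting algorithm with error $\varepsilon_0$ yields a polynomial-time algorithm for LWE.*

**Proof.** We first build a model whose distribution does not depend on $u$. We then modulate its weights, show that the result can be sampled using LWE, and show that the modulation is large.

*A null model.* The covariance of $\bar H_t$ is $\sigma^2I+\big((I-uu^\top)\oplus0\big)+w_tw_t^\top$, where $w_t=(u\tanh t,\ R\operatorname{sech}t)$. For small complex $\epsilon$,

$$w_{t+\epsilon}-w_t=O(\epsilon)\,w_t+O(\epsilon)\,(u,0).$$

In the norm defined by the inverse covariance, $w_t$ has length at most $1$ and $(u,0)$ has length at most $1/\sigma$. By Lemma 3, the curve $t\mapsto\bar H_t$ is regular, in the sense of Appendix A, on intervals of length $\kappa'=c\sigma/d$ for a small constant $c$.

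Apply Lemma 4(c), with $j=0$, on $[0,\kappa']$ and on $[-\kappa',0]$, and take $x$-marginals. The nodes stay at inverse-polynomial distance from $t=0$. Hence

$$\int_{-d}^d\bar S_{\alpha_t}\,dt\approx2d\int\bar S_\alpha\,\nu(d\alpha)$$

for a probability measure $\nu$ on $[0,1-2\tau]$, with $1/\tau$ polynomial. Take $B$ and $Q$ from Theorem 2, and set

$$T=d^2(1+\lceil\|B\|\rceil),\qquad r_0=e^{d-T},\qquad V=\int_{|r|\ge r_0}S_0\otimes\delta_{Rr}\,\pi(dr).$$

Then $\|V\|=2(T-d)-c_*$ with $|c_*|\le1$.

Since $r_0\sinh T\ge e^d/3$, formula (6) shows that the part of $\int_{-T}^TH_t\,dt$ with $|r|\ge r_0$ is $\approx V$. The other part has $|z|\le e^{-d}$, so moving it to $z=0$ has a negligible effect once the noise is added. Its $x$-marginal is

$$\approx\int_{-T}^TS_{\alpha_t}dt-\|V\|S_0\approx\int_{-d}^dS_{\alpha_t}dt+c_*S_0.$$

With (4), we obtain

$$\int_{-T}^T\bar H_t\,dt+\overline{(2dQ+S_0)\otimes\delta_0}\ \approx\ \tilde P_0:=\bar V+\overline{\big(2dB+(1+c_*)S_0\big)\otimes\delta_0}. \tag{9}$$

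The right side is explicit, nonnegative and independent of $u$. Its mass is $(2+o(1))T$.

*Modulating the weights.* Take the trapezoid function that equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$, and let $\psi$ be its convolution with $\mathcal N(d^{-2})$. Then $\psi$ is even and unimodal. It is the Fourier transform of an even signed measure of norm at most an absolute constant $C_0\ge1$, whose part outside $[-d^2,d^2]$ is negligible. With $L=\lfloor(T-3d)/\log d\rfloor$, put

$$m_0(\lambda)=\big(\psi(\lambda/d)-\psi(\lambda)\big)\cos(d^4\lambda),\qquad m(\lambda)=\sum_{\ell=0}^{L-1}m_0(\lambda/d^\ell).$$

The windows are nonnegative and telescope, so $|m(\lambda)|\le\psi(\lambda/d^L)\le1$. Let $c_2=c_1/(2pC_0)$ and

$$\tilde P_u=\int_{-T}^T\big(1+c_2m(\sinh t)\big)\bar H_t\,dt+\overline{(2dQ+S_0)\otimes\delta_0}.$$

Let $P_u$ and $P_0$ be the normalizations of $\tilde P_u$ and $\tilde P_0$. Discretize the integrals here and in (9) by Lemma 4(a), and make the subspaces distinct as in Theorem 3. This shows that $P_u$ and $P_0$ are both within negligible distance of subspace models.

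*Sampling $P_u$.* The integral of $|m(\sinh t)|$ over $|t|>T$ is negligible. In (6), the part with $|r|<r_0$ has norm at most $r_0\int|m(\lambda)|\,d\lambda=O(e^{-2d})$. Thus

$$\tilde P_u\approx\tilde P_0+c_2\int_{|r|\ge r_0}\overline{[m(y/r)S_0]\otimes\delta_{Rr}}\ \pi(dr). \tag{10}$$

Fix $r$, and consider the term $m_0(y/\lambda_\ell)$ of $m(y/r)$, where $\lambda_\ell=d^\ell|r|$. Up to a negligible uniform error, it is a superposition of functions $\cos\omega y$ with $d^4/2\le\omega\lambda_\ell\le2d^4$, of total absolute weight at most $2C_0$. There are three cases.

- If $\lambda_\ell\ge d$, the term is negligible for $|y|\le d$, and hence negligible in $L^1(S_0)$.
- If $\lambda_\ell\le\sigma d^2$, the noise removes it, because $\|\overline{\cos(\omega y)S_0}\|\le\exp\big(-\frac{\sigma^2\omega^2}{2(1+\sigma^2)}\big)$.
- At most $p$ values of $\ell$ remain. Their frequencies lie in $[d^3/2,\ 2d^2/\sigma]$.

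So in (10) we may replace $m(y/r)$ by $\int\cos(\omega y)\,\chi_r(d\omega)$, for an explicit signed measure $\chi_r$ on this interval with $\|\chi_r\|\le2pC_0$.

Now sample from $P_0$, with one change in the part $\bar V$. After drawing $r$, with probability $\|\chi_r\|/(2pC_0)$ draw $\omega$ in proportion to $|\chi_r|$, and obtain the clean $x$ from Lemma 2, using the sign of $\chi_r$ at $\omega$. Otherwise draw $x$ from $S_0$ as before. On LWE samples the output has law $\approx P_u$. On uniform samples it has law $\approx P_0$.

*The two models are far apart.* Let $F=m(Ry/z)$, so that $|F|\le1$. We have $|\lambda m'(\lambda)|=O(d^5)$. By (5) with $\varepsilon=d^{-11/2}$,

$$\int F\,d\bar H_t=m(\sinh t)+o(1)$$

uniformly for $1\le|t|\le T-2d$.

For $4d^\ell\le|\lambda|\le d^{\ell+1}$, the function $m(\lambda)$ differs negligibly from $\cos(d^{4-\ell}\lambda)$. Each of these $L$ ranges contributes $\log d-O(1)$ to $\int m(\sinh t)^2dt$. Consequently

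$$\int F\,d(\tilde P_u-\tilde P_0)=c_2\int_{-T}^Tm(\sinh t)^2dt-o(T)\ge(c_2-o(1))T.$$

Hence $\|P_u-P_0\|\ge c_2/3\ge4\varepsilon_0$, where $\varepsilon_0=1/(60pC_0)$.

Run the fitting algorithm on the simulated points. With probability at least $2/3-o(1)$, the distance $\|\hat P-P_0\|$ is at most $\varepsilon_0+o(1)$ in the uniform case and at least $3\varepsilon_0-o(1)$ in the LWE case. This distance equals $2\,\mathbb E_{P_0}(1-d\hat P/dP_0)_+$, and the density of $P_0$ is given by (9). So it can be estimated by sampling, which decides LWE. ∎

## 6. Discussion and conclusion

Centering the components does not make Gaussian mixtures tractable. For subspace clustering, small noise, Gaussian coefficients and a statistically determined segmentation are therefore not enough for efficient recovery. General guarantees need some further condition on the arrangement or on the covariances.

The results have limits. The clustering bound is proved for SQ algorithms, while the bound for all algorithms concerns fitting and assumes that LWE is hard. Our models have an exponential range of scales and angles, although they need only polynomially many bits. A fraction $O(1/d)$ of their points lies on subspaces that cannot be told apart at the given noise level, so they fall outside the separation assumption of Anderson et al. (2024). The complexity of the noiseless problem, and of the problem in which every pair of components is well separated, is not settled here.

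## Appendix A. Quadrature for curves of Gaussians

A curve $\Gamma:J\to L^1$ is *regular* on an interval $J$ if it extends holomorphically, with polynomial norm, to the closed disc of radius $4|J|$ about the midpoint of $J$.

**Lemma 3.** *Let $\Sigma(a)$ be a holomorphic family of symmetric $k\times k$ matrices on this disc, whose value $\Sigma_0$ at the center is real and positive definite. If $\|\Sigma_0^{-1/2}\Sigma(a)\Sigma_0^{-1/2}-I\|_2\le1/(10k)$ on the disc, then $a\mapsto\mathcal N(\Sigma(a))$ is regular on $J$.*

**Proof.** We may assume $\Sigma_0=I$. With $\epsilon=1/(10k)$, we have $\operatorname{Re}\Sigma^{-1}\succeq(1-2\epsilon)I$ and $|\det\Sigma|\ge(1-\epsilon)^k$. The Gaussian density formula is thus dominated by a fixed function with integral at most $(1-2\epsilon)^{-k}\le2$. It is therefore holomorphic as a map into $L^1$. ∎

**Lemma 4.** *Let $\Gamma$ be regular on $J$. In (b) and (c), assume also that $1/|J|$ is polynomial.*

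*(a) For every measure $\nu\ge0$ on $J$ of polynomial mass, there is a measure $\nu'\ge0$ of the same mass with at most $d+1$ atoms, depending only on $\nu$, such that $\int\Gamma\,d\nu\approx\int\Gamma\,d\nu'$.*

*(b) For $a\in J$, we have $\Gamma(a)\approx\int_Jk_J(a,a')\Gamma(a')\,da'$, where $|k_J|\le d^2/|J|$. Moreover, $\Gamma(a)$ and $\Gamma'(a)$ are $\approx$ linear combinations, with polynomial coefficients, of the values of $\Gamma$ at the $d$ Gauss–Legendre nodes of $J$.*

*(c) Suppose that $J=[0,\kappa]$ and that $\Gamma$ vanishes at $0$ to order at least $j$, where $0\le j\le3$. Let $w>0$ be polynomially bounded on $J$, with $\sup w/\inf w=O(1)$. Then $\int_J\Gamma(a)\,a^{-j}w(a)\,da\approx\sum_{i=1}^d\lambda_i\Gamma(a_i)$, where all $\lambda_i$ and $1/a_i$ are positive and polynomially bounded.*

**Proof.** By Cauchy's estimates, $\Gamma$ differs negligibly on $J$ from its Taylor polynomial of degree $d-1$. If $1/|J|$ is polynomial, the same holds for $\Gamma'$. For (a), match the moments of $\nu$ of degree less than $d$, using Carathéodory's theorem.

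For (b), let $k_J$ be the reproducing kernel of the polynomials of degree less than $d$ in $L^2(J)$. Legendre polynomials are bounded by $1$, so $|k_J|\le d^2/|J|$. Markov's inequality for polynomials gives $|\partial_ak_J|\le2d^4/|J|^2$. Now apply the Gauss–Legendre rule, which is exact in degree $2d-1$, to the reproducing formula and its derivative.

For (c), the curve $\Gamma(a)/a^j$ is regular by the maximum principle. Apply to it the $d$-point Gauss rule for the weight $w$, whose weights are positive. It remains to bound the smallest node $a_1$ from below.

Let $\phi$ be a polynomial of degree $d-1$ that vanishes at the other nodes. Exactness gives $a_1=\int a\phi^2w/\int\phi^2w$. The kernel bound gives $\sup\phi^2\le(d^2/\kappa)\int\phi^2$. So for a small constant $c$, the interval $[0,c\kappa/d^2]$ carries at most half of $\int\phi^2w$. Hence $a_1\ge c\kappa/(2d^2)$. ∎

## Appendix B. Remaining proofs

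**Proof of Theorem 2.** We discretize (3) and absorb its low-order terms into a fixed dictionary.

*Partitions.* Choose $\kappa$ of order $\tau/d$, with a sufficiently small constant and with $b/\kappa$ an integer. Lemma 3 shows that the following curves are regular.

- The curve $\alpha\mapsto S_\alpha$, on subintervals of $[0,b]$ of length $\kappa$. Here the covariance is at least $\tau I$.
- The curve $w\mapsto\mathcal N(\frac12I+wff^\top)$, on intervals $[a,a+\kappa\max(1,a)]$ with $a\ge0$. Here $f^\top(\frac12I+wff^\top)^{-1}f\le\min(4,1/w)$.
- The curves $s\mapsto Z_{f,\pm s}$, on the same intervals.
- The curve $\theta\mapsto\mathcal N(\theta\Sigma)$, on intervals $[a,(1+\kappa)a]$, for every $\Sigma\succ0$.

For the third item, put $k=\sqrt b\,u+sf$. A change $\epsilon$ in $s$ changes the covariance by $\epsilon(fk^\top+kf^\top)+\epsilon^2ff^\top$. In the norm defined by the inverse covariance, $k$, $u$ and $f$ have lengths at most $1$, $\tau^{-1/2}$ and $\sqrt2$. Since $sf=k-\sqrt b\,u$, the length of $f$ is also at most $2\tau^{-1/2}/|s|$. This verifies the hypothesis of Lemma 3.

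In each case, polynomially many intervals cover the range that we need.

*The dictionary.* Let $\mathcal W$ be the set of Gauss–Legendre nodes of a cover of $[0,4^d]$ by consecutive intervals of the second kind. Let

$$\mathcal D=\big\{\mathcal N(I+wff^\top+w'f'f'^\top):\ f,f'\in\mathcal F,\ w,w'\in\mathcal W\big\}.$$

Call a signed measure *elementary* if it is $\approx$ a linear combination of $\mathcal D$ with polynomial coefficients.

By Lemma 4(b), for $0\le w\le4^d$ both $e^{-\rho/4-w\xi_f^2/2}$ and $\xi_f^2e^{-\rho/4-w\xi_f^2/2}$ are $\approx$ combinations, with polynomial coefficients, of the Gaussians $\mathcal N(\frac12I+w'f'f'^\top)$, $f'\in\mathcal F$, $w'\in\mathcal W$. By (2), $X$ is a combination of the $\xi_f^2$ with bounded coefficients, so the same holds for $Xe^{-\rho/4}$.

Multiplying transforms corresponds to convolution, for which $\|\cdot\|$ is submultiplicative. Therefore the product of any two of these functions is elementary. In particular, so are

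$$X^je^{-\rho/2}\ \ (j=0,1,2),\qquad e^{-(\rho+w\xi_f^2)/2},\qquad X\xi_f^2\,e^{-(\rho+w\xi_f^2)/2}. \tag{11}$$

*Extracting $\nu$.* By Lemma 4(b), $\int S_\alpha\,d\nu\approx\int S_\alpha k_\nu(\alpha)\,d\alpha$ for a polynomially bounded function $k_\nu$ supported in $[0,b-\tau/2]$. On that interval $g\ge\sqrt{\tau/2}$. So there is a polynomial $A_0$ with $|k_\nu|\le A_0g/2$ everywhere. By (11),

$$A_0\int_0^b\Gamma_2\,g\,d\alpha=\int S_\alpha\,d\nu+\int_0^b\Gamma_2\,(A_0g-k_\nu)\,d\alpha+\text{(elementary)}. \tag{12}$$

*Discretizing the integrals.* We claim that each of

$$\int_0^b\Gamma_2\,(A_0g-k_\nu)\,d\alpha,\qquad\int_0^b\Gamma_3\,g_1\,d\alpha,\qquad\int_0^\infty\Gamma_f\,\frac{ds}{s^3}$$

is a small mixture plus an elementary measure.

On $[0,\kappa]$, the three curves are regular, and each of the weights $\alpha^2(A_0g-k_\nu)$, $\alpha^3g_1$ and $1$ varies by a bounded factor. Lemma 4(c) replaces each integral by a positive combination of values of its curve. By (11), each such value is a Gaussian, or an average of two Gaussians, plus an elementary measure.

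The range $s>2^d$ contributes negligibly, since $\|\Gamma_f\|=O(1)$. On the remaining ranges the weights are positive and have polynomial mass. There we apply Lemma 4(a) to the Gaussian terms, one interval at a time. The subtracted terms integrate to elementary measures, by (11) and because $\int_\kappa^{2^d}(s^{-3}+s^{-1})\,ds$ is polynomial. This proves the claim.

*Discretizing $\mathcal K$.* Discard $\theta<2^{-d}$ and apply Lemma 4(a). This gives $\mathcal K\,\mathcal N(\Sigma)\approx\sum_l\lambda_l\,\mathcal N(\theta_l\Sigma)$, with polynomially many nodes and nonnegative weights that do not depend on $\Sigma$. Gauss–Legendre nodes may be used. Let $\mathcal D'$ consist of $\mathcal D$ together with the Gaussians obtained by multiplying its covariances by the $\theta_l$.

Multiply (3) by $A_0$ and substitute (12), the claim and this quadrature. We obtain a small mixture $Q_1$ such that

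$$\int S_\alpha\,d\nu+Q_1\approx\sum_{\mathcal G\in\mathcal D'}a_{\mathcal G}\,\mathcal G,\qquad|a_{\mathcal G}|\le A_1,$$

where $A_1$ is a polynomial bound independent of $u$ and $\nu$. Now take

$$B=A_1\sum_{\mathcal G\in\mathcal D'}\mathcal G,\qquad Q=Q_1+\sum_{\mathcal G\in\mathcal D'}(A_1-a_{\mathcal G})\,\mathcal G.$$

Then (4) holds. The eigenvalue bounds follow from the ranges of $\alpha$, $s$, $w$ and $\theta$. ∎

**Proof of Lemma 1.** Let $\mathsf h_m$ be the orthonormal Hermite polynomials, and put $a_m=\int\mathsf h_m(y)\,d(W_r^{\mathbb T}-S_0)$. These numbers do not depend on $u$. Their generating function is

$$\sum_{m\ge0}\frac{a_m\lambda^m}{\sqrt{m!}}=h\sum_{t\in\mathbb T}\Psi(t)-\int\Psi(t)\,dt,\qquad\Psi(t)=|r|\cosh t\ \varphi(r\sinh t-\lambda).$$

We use the error bound for the trapezoidal rule (Trefethen and Weideman, 2014, Theorem 5.1). Suppose that $\Psi$ is holomorphic on the strip $|\operatorname{Im}t|<\vartheta_0$, tends uniformly to zero at its ends, and has $L^1$ norm at most $I_0$ on every horizontal line in it. Then the error is at most $2I_0/(e^{2\pi\vartheta_0/h}-1)$.

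Take $\vartheta_0=\pi/6$. For $\zeta=r\sinh(t+i\vartheta)$ and $y=r\sinh t$, we have

$$\operatorname{Re}\zeta^2\ge y^2/2-r^2/4,\qquad|\zeta|^2\le y^2+r^2/4.$$

Using $|\lambda\zeta|\le2|\lambda|^2+|\zeta|^2/8$, we get $|\varphi(\zeta-\lambda)|\le e^{-y^2/8+r^2/4+3|\lambda|^2}$. Since $|\cosh(t+i\vartheta)|\le\cosh t$, we may take $I_0=Ce^{r^2/4+3|\lambda|^2}$. Cauchy's estimate on the circle $|\lambda|=\sqrt m$ gives

$$|a_m|\le Ce^{r^2/4+3m-3/h}. \tag{13}$$

Cramér's inequality $|\mathsf h_m(y)|\le2e^{y^2/4}$ gives a second bound,

$$|a_m|\le1+Ch\sum_{t\in\mathbb T}|r|\cosh t\ e^{-r^2\sinh^2t/4}\le C'(1+|r|)\le C''e^{r^2/4}. \tag{14}$$

For the middle inequality, compare each term with $|t|\ge h$ to the integral of the summand over $[|t|-h,|t|]$. At most two terms remain.

Rescale $x$ by $\varrho=(1+\sigma^2)^{-1/2}$. By Mehler's formula, $\bar W_r^{\mathbb T}-\bar S_0$ then has density $\Delta_u=\sum_ma_m\varrho^m\,\mathsf h_m(u^\top x)$ with respect to $S_0$. In $L^2(S_0)$,

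$$\langle\Delta_u,\Delta_{u'}\rangle=\sum_ma_m^2\varrho^{2m}(u^\top u')^m.$$

If $|u^\top u'|\le e^{-7}$, then by (13) the absolute value of this sum is at most $Ce^{r^2/2-6/h}$. In all cases, by (14), it is at most $Ce^{r^2/2}\sigma^{-2}$. For independent uniform $u$ and $u'$, Hoeffding's inequality shows that the first case fails with probability $e^{-\Omega(d)}$.

Finally, let $\epsilon_u$ be the sign of $\langle F,\Delta_u\rangle$. The Cauchy–Schwarz inequality gives

$$\mathbb E_u|\langle F,\Delta_u\rangle|=\langle F,\mathbb E_u\epsilon_u\Delta_u\rangle\le\big(\mathbb E_{u,u'}|\langle\Delta_u,\Delta_{u'}\rangle|\big)^{1/2},$$

and the lemma follows. ∎

**Proof of Lemma 2.** For real $x_0$ and $|\vartheta|\le1/10$, Poisson summation gives

$$\sum_{k\in\mathbb Z}\frac{e^{-(k-x_0)^2/(2d)}}{\sqrt{2\pi d}}\,e^{2\pi ik\vartheta}=e^{2\pi ix_0\vartheta-2\pi^2d\vartheta^2}+O(e^{-10d}). \tag{15}$$

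Let $\lambda=q\omega/(2\pi\sqrt d)$. Consider the measure on pairs $(x,k)\in\mathbb R^d\times\mathbb Z^d$ with density

$$\prod_{i=1}^d\varphi(x_i)\,\frac{e^{-(k_i-\lambda x_i)^2/(2d)}}{\sqrt{2\pi d}}.$$

By (15), its $x$-marginal is $\approx S_0$. Its $k$-marginal is a discrete Gaussian with variance parameter $d+\lambda^2$. As $\lambda/q\ge d$, Poisson summation shows that $k\bmod q$ is $\approx$ uniform.

Given a sample $(a,\beta)$, draw $(x,k)$ from this measure conditioned on $k\equiv a\pmod q$. This takes one discrete and one continuous univariate Gaussian per coordinate. Since $a$ is uniform, $(x,k)$ has the above law up to negligible error.

For an LWE sample, $\beta\equiv k^\top s+e$. Applying (15) with $\vartheta=s_i/q$ in each coordinate gives, up to negligible error,

$$\mathbb E\big[e^{2\pi i\beta/q}\mid x\big]=c_1e^{i\omega y},\qquad c_1=e^{-2\pi^2d^2/q^2}\,\mathbb E\cos(2\pi e/q)\ge0.4.$$

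For a uniform sample this conditional expectation is zero.

Accept $x$ with probability $\frac12(1\pm\cos(2\pi\beta/q))$. In both cases the acceptance probability differs negligibly from $1/2$, so $d$ attempts suffice except with negligible probability. The accepted point has the stated law. ∎

## References

Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P.K., Steurer, D., 2024. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

arXiv:2612.50967. Learning mixtures of linear regressions in polynomial time. Preprint.

Bafna, M., Hsieh, J.-T., Kothari, P.K., Xu, J., 2022. Polynomial-time power-sum decomposition of polynomials. In: FOCS.

Bruna, J., Regev, O., Song, M.J., Tang, Y., 2021. Continuous LWE. In: STOC.

Chen, S., Li, J., Song, Z., 2020. Learning mixtures of linear regressions in subexponential time via Fourier moments. In: STOC.

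Costeira, J., Kanade, T., 1998. A multibody factorization method for independently moving objects. International Journal of Computer Vision 29 (3), 159–179.

Diakonikolas, I., Kane, D.M., 2020. Small covers for near-zero sets of polynomials and learning latent variable models. In: FOCS.

Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: FOCS.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y., 2017. Statistical algorithms and a lower bound for detecting planted cliques. Journal of the ACM 64 (2).

Gupte, A., Vafa, N., Vaikuntanathan, V., 2022. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In: FOCS.

Hardt, M., Moitra, A., 2013. Algorithms and hardness for robust subspace recovery. In: COLT.

Kearns, M., 1998. Efficient noise-tolerant learning from statistical queries. Journal of the ACM 45 (6), 983–1006.

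Micciancio, D., 2018. On the hardness of learning with errors with binary secrets. Theory of Computing 14 (13), 1–17.

Regev, O., 2009. On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM 56 (6).

Soltanolkotabi, M., Elhamifar, E., Candès, E.J., 2014. Robust subspace clustering. Annals of Statistics 42 (2), 669–699.

Trefethen, L.N., Weideman, J.A.C., 2014. The exponentially convergent trapezoidal rule. SIAM Review 56 (3), 385–458.

Vidal, R., Favaro, P., 2014. Low rank subspace clustering (LRSC). Pattern Recognition Letters 43, 47–61.

Vidal, R., Ma, Y., Sastry, S., 2005. Generalized principal component analysis (GPCA). IEEE Transactions on Pattern Analysis and Machine Intelligence 27 (12), 1945–1959.
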